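\documentclass{amsart}
\usepackage{amsmath,amssymb}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}
\newcommand{\R}{\mathbb R}
\newcommand{\Z}{\mathbb Z}
\newcommand{\Ex}{\mathbb E}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\dist}{dist}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{prop}{Proposition}
\newtheorem{cor}{Corollary}
\theoremstyle{definition}
\newtheorem{defn}{Definition}
\newtheorem{rem}{Remark}

\title[Lyapunov exponents and minimax estimation]
{Lyapunov exponents and long-run minimax estimation for noncausal
stationary descriptor systems}
\author{Claude}
\date{Autonomous unpublished manuscript}
\begin{document}

\begin{abstract}
We study linear discrete-time descriptor systems whose rectangular
coefficient matrices form a stationary ergodic sequence. No regularity, index
or constant rank is assumed. Under a logarithmic moment condition and a
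determinant condition we prove a \emph{multiplicative ergodic theorem}. Both
conditions hold for every ergodic switching among finitely many modes with
algebraic entries, whereas the conclusion can fail for three real $2\times2$
modes. For the \emph{recursive minimax observer} with positive definite
weights, stationarity and ergodicity alone imply that the Riccati matrix
approaches a stationary limit in probability. Under the two conditions, this
convergence is exponential if and only if no Lyapunov exponent is zero, and
the finite axes of the error ellipsoid are bounded in probability if and only
if all exponents are negative.
\end{abstract}

\maketitle

\section{Introduction}

Implicit difference equations, or descriptor systems, appear when a model is
assembled from balance laws and constraints, or contains inputs about which
nothing is known. Their matrices may be singular or rectangular, and their
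ranks change when sensors drop out or constraints are switched. The present
state may then depend on future equations or remain partly free.

Zhuk~\cite{zh07,zh10} constructed a recursive minimax observer for such systems
without structural restrictions. At each moment it returns an ellipsoid,
possibly unbounded, and he calls the number of its finite axes the index of
causality. The results of~\cite{zh07} concern a fixed moment. They do not say
whether the recursion settles down, which axes stay bounded, or how fast the
others grow.

Two long-run theories are available. Descriptor filters with constant
coefficients were analysed in~\cite{nwl,ncd} through the zeros of a matrix
pencil. For explicit systems with stationary random coefficients,
Bougerol~\cite{b93,b95} proved stability of Kalman's filter under weak
observability and controllability, and then under weak detectability and
stabilizability. These papers allow singular noise covariances, which we do not
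treat. In the random case the role of eigenvalues passes to Lyapunov exponents,
whose existence is Oseledets' theorem~\cite{os}. For random implicit equations,
the closest theorem of this kind known to us assumes index one~\cite{ddv}. The
related spectral theory in continuous time~\cite{lm} assumes a strangeness-free
form.

In this paper we prove a multiplicative ergodic theorem for rectangular
descriptor systems and use it to determine the long-run behaviour of the
observer. The main obstacle is integrability. An invertible cocycle can be
extracted from the system by the subspace recursions that Wong~\cite{wong} and
Van Dooren~\cite{vd} used for constant pencils. However, it depends on
unboundedly many coefficients, and it may have no Lyapunov exponents even when
the coefficients take three values. We replace integrability of this cocycle
by a condition on the small singular values of the block matrix of the system.
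The condition is modelled on the determinant class in the theory of
$L^2$-invariants~\cite{lu02}, and we verify it for algebraic coefficients by
L\"uck's integrality argument~\cite{lu94}.

\section{Minimax estimation problem}

Consider the system with state $x_k\in\R^n$
\begin{equation}\label{eq:sys}
F_{k+1}x_{k+1}-C_kx_k=f_k,\quad F_0x_0=q,\quad y_k=H_kx_k+g_k,\qquad k\ge0.
\end{equation}
A prime denotes the transpose, $+$ the pseudoinverse, and $Q[v]=(Qv,v)$. The
unknown $q,f_k,g_k$ satisfy $S[q]+\sum_k(S_k[f_k]+R_k[g_k])\le1$ with positive
definite weights. Put
$$
E_k=\begin{bmatrix}S_{k-1}^{1/2}F_k\\ R_k^{1/2}H_k\end{bmatrix},\qquad
A_k=\begin{bmatrix}S_{k-1}^{1/2}C_{k-1}\\0\end{bmatrix},\qquad
e_k(x)=E_kx_k-A_kx_{k-1}.
$$
We call $e(x)$ the \emph{residual} of the sequence $x$. The Riccati recursion
of~\cite{zh07} is
\begin{equation}\label{eq:ric}
Q_k=E_k'\bigl(\Id-A_k(Q_{k-1}+A_k'A_k)^+A_k'\bigr)E_k,\qquad
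Q_0=F_0'SF_0+H_0'R_0H_0.
\end{equation}
Equivalently,
\begin{equation}\label{eq:var}
Q_k[v]=\min\Bigl\{Q_0[x_0]+\sum_{j=1}^k|e_j(x)|^2:\ x_k=v\Bigr\}.
\end{equation}
By~\cite{zh07}, the minimax estimate $\hat x_k$ is computed recursively and is
the last point of a weighted least-squares trajectory. The states compatible
with the equations and data up to time $k$ form the set
$\{v:Q_k[v-\hat x_k]\le\beta_k\}$, where $\beta_k\le1$, with equality for zero
data. Thus $\{v:Q_k[v]\le1\}$ is the worst-case \emph{error ellipsoid}, and the
index of causality is $I_k=\rank Q_k$. We denote the finite semi-axes of this
ellipsoid by $\sigma_1(k)\ge\dots\ge\sigma_{I_k}(k)$ and set $\sigma_i(k)=0$
for $i>I_k$.

Let $T_N$ be the matrix of the map $(x_1,\dots,x_N)\mapsto(e_1,\dots,e_N)$ with
$x_0=0$. For a matrix $T$ with nonzero singular values $s_i$ and for
$0<h\le\infty$ put
$$
\kappa_h(T)=\sum_i\min\{h,\log^+(1/s_i)\}.
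$$
We use the following assumptions.
\begin{itemize}
\item[(A1)] The sequence $(E_k,A_k)$, $k\in\Z$, is stationary and ergodic.
\item[(A2)] $\Ex\log^+(\|E_0\|+\|A_0\|)<\infty$.
\item[(A3)] There is $c<\infty$ with $\liminf_N N^{-1}\Ex\kappa_h(T_N)\le c$
for every finite $h$.
\end{itemize}
The \emph{determinant condition} (A3) places no restriction on the kernel or
cokernel of $T_N$. Proposition~\ref{p:det} verifies it for several classes of
systems.

\begin{defn}
A \emph{solution} on an interval of $\Z$ is a sequence with $e_k(x)=0$
whenever $k-1$ and $k$ lie in the interval. A solution on $\Z$ is \emph{local}
if it is a locally finite sum of finitely supported solutions. We write $B_k$
for the space of values $x_k$ of finitely supported solutions on
$(-\infty,k]$, and we put
\begin{equation}\label{eq:star}
Q^*_k[v]=\inf\Bigl\{\sum_{j\le k}|e_j(x)|^2:\
x\text{ is finitely supported on }(-\infty,k],\ x_k=v\Bigr\}.
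\end{equation}
\end{defn}

The main results are the next two theorems.

\begin{thm}[multiplicative ergodic theorem]\label{t:met}
Assume (A1)--(A3). There are a non-random integer $d$, $0\le d\le n$, and
non-random exponents $+\infty\ge\chi_1\ge\dots\ge\chi_d\ge-\infty$ such that
the following holds almost surely.

(a) There are solutions $x^1,\dots,x^d$ on $\Z$ with
$$
\lim_{k\to\pm\infty}\frac1k\log|x^i_k|
=\lim_{k\to\pm\infty}\frac1k\log\dist(x_k^i,B_k)=\chi_i .
$$
Every solution on $\Z$ is, in exactly one way, the sum of a linear combination
of them and a local solution.

(b) Let $\mu_k(v)$ be the infimum of $|x_k|$ over the solutions on $[0,k]$
with $x_0=v$, where $\inf\emptyset=+\infty$. For every $v\in\R^n$ the limit
$\chi(v)=\lim_{k\to\infty}k^{-1}\log\mu_k(v)$ exists in $[-\infty,+\infty]$.
If all $\mu_k(v)$ are finite, then one solution on $[0,\infty)$ starting at
$v$ has growth rate $\chi(v)$. For real $t$ the set $\{v:\chi(v)\le t\}$ is a
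subspace. Its dimension jumps exactly at the finite $\chi_i$, by their
multiplicities.
\end{thm}

\begin{thm}[minimax observer in the long run]\label{t:obs}
Assume (A1).

(a) Almost surely $I_k=n-\dim B_k$ for all large $k$. The stationary sequence
$Q_k^*$ satisfies the recursion in~\eqref{eq:ric}, and $Q_k-Q^*_k\to0$ in
probability.

Assume also (A2) and (A3), and let $u$ be the number of exponents $\chi_i\ge0$.

(b) Almost surely $\rank Q_k^*=n-\dim B_k-u$. For $i\le u$,
$$
\sigma_i(k)\to\infty\quad\text{and}\quad k^{-1}\log\sigma_i(k)\to\chi_i
\qquad\text{in probability}.
$$
The sequence $\sigma_{u+1}(k)$ is bounded in probability.

(c) If no exponent is zero, then $\limsup k^{-1}\log\|Q_k-Q_k^*\|<0$ almost
surely. If some exponent is zero, then $k^{-1}\log\|Q_k-Q^*_k\|\to0$ in
probability.
\end{thm}

So the error ellipsoid has three kinds of axes. A fluctuating number
$\dim B_k$ of them are infinite, a fixed number $u$ diverge at the rates
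$\chi_i$, and the rest become stationary. The index of causality detects only
the first kind.

\begin{prop}\label{p:det}
Under (A1) and (A2), each of the following implies (A3).
\begin{itemize}
\item[(i)] The pair $(E_k,A_k)$ takes finitely many values, all with algebraic
entries.
\item[(ii)] $(E_k,A_k)=P_{\iota_k}(\theta)$, where $\iota_k$ is stationary and
ergodic with finitely many values, the $P_\iota$ are matrix polynomials with
rational coefficients, and the real vector $\theta$ lies outside a Lebesgue
null set determined by these data.
\item[(iii)] $(E_k,A_k)=P_{\iota_k}(\theta_k)$ with $P_\iota,\iota_k$ as in
(ii), where the $\theta_k$ are i.i.d., independent of $(\iota_k)$, and have
independent bounded coordinates with bounded densities.
\item[(iv)] $\rank E_0=n$ almost surely and $\Ex\log^+\|E_0^+\|<\infty$.
\end{itemize}
\end{prop}

\begin{cor}[criterion for bounded error]\label{c:bdd}
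Assume (A1)--(A3). The finite semi-axes are bounded in probability if and only
if all exponents are negative. The whole error ellipsoid is bounded in
probability if and only if, in addition,
$\rank\left[\begin{smallmatrix}F_k\\H_k\end{smallmatrix}\right]=n$ almost
surely.

If all exponents are negative, the observer also tolerates persistent noise:
$\dist(x_k-\hat x_k,B_k)$ is bounded in probability for every random trajectory
of~\eqref{eq:sys} with $\sup_k(S_k[f_k]+R_k[g_k])<\infty$ almost surely.
\end{cor}

\begin{cor}[switching among algebraic modes]\label{c:alg}
Assume (A1), and let $F_k,C_k,H_k,S_k,R_k$ take finitely many values, all with
algebraic entries. Then all conclusions of Theorems~\ref{t:met}
and~\ref{t:obs} hold. Moreover, the exponents are finite, and
$k^{-1}\log\sigma_i(k)\to\chi_i$ almost surely for $i\le u$.
\end{cor}

\begin{rem}
For constant coefficients the $\chi_i$ are the logarithms of the moduli of the
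finite nonzero eigenvalues of the pencil $zE-A$. For $E_k=\Id$,
Theorem~\ref{t:met}(b) is Oseledets' theorem. For explicit systems the
sufficiency in Corollary~\ref{c:bdd} is essentially due to
Bougerol~\cite{b95}.
\end{rem}

\begin{rem}
The only property of $Q_0$ used in Theorem~\ref{t:obs} is
$\ker Q_0\subset B_0$. Hence every positive definite initial matrix leads to
the same limit $Q^*_k$. The next section shows that (A3) cannot be dropped from
Theorem~\ref{t:met}. We do not claim that it is necessary.
\end{rem}

\section{Example}

Let $n=2$, take identity weights and no measurements. Let
$\Pi=\mathrm{diag}(1,0)$ and let $O$ be the rotation through an angle $\alpha$
with $\alpha/\pi$ irrational. There are three modes:
$$
\mathsf a:\ x_k=\Pi x_{k-1},\qquad \mathsf b:\ \Pi x_k=x_{k-1},\qquad
\mathsf o:\ x_k=Ox_{k-1}.
$$
The switching signal is a stationary concatenation of independent blocks. A
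block is $\mathsf{bo}^j\mathsf b$ with probability $p2^{-j}$ and
$\mathsf{ao}^j\mathsf a$ with probability $(1-p)2^{-j}$, where $j\ge1$ and
$0<p<1$. This signal is a function of a finite irreducible Markov chain, so
(A1) and (A2) hold.

The block $\mathsf{ao}^j\mathsf a$ takes $(s,t)$ to $(s\cos j\alpha,0)$. The
block $\mathsf{bo}^j\mathsf b$ must start at a point $(s,0)$. Its first step
creates a free coordinate $t$, and its last step forces $t=-s\tan j\alpha$. It
ends at $(s/\cos j\alpha,t')$ with $t'$ free. Thus the present state depends
on equations arbitrarily far in the future. Here $d=1$. For large $k$ the index
of causality is $2$ in the blocks $\mathsf{ao}^j\mathsf a$ and $1$ in the
others.

Condition on a block starting at $k=1$ and take $v=(1,0)$. At the ends of
blocks, $\log\mu_k(v)$ is a random walk with steps $\pm\log|\cos j\alpha|$. The
mean block length is $4$, and the mean modulus of a step is
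$$
\Psi(\alpha)=-\sum_{j\ge1}2^{-j}\log|\cos j\alpha| .
$$

If $\cos\alpha=3/5$, then $|\cos j\alpha|\ge5^{-j}$, so $0<\Psi<\infty$.
Corollary~\ref{c:alg} applies, and $\chi_1=(2p-1)\Psi/4$. For $p<1/2$ the
finite axes are bounded in probability. For $p>1/2$ one of them grows
exponentially. The convergence of $Q_k-Q_k^*$ is exponential exactly when
$p\ne1/2$.

On the other hand, $\Psi$ is lower semicontinuous on $\R$ and is infinite on
the dense set where some $\cos j\alpha$ vanishes. By Baire's theorem
$\Psi(\alpha)=\infty$ for some $\alpha$ with $\alpha/\pi$ irrational. Take this
$\alpha$ and $p=1/2$. The steps are symmetric and not integrable, so the
Borel--Cantelli lemma and the zero--one law give, almost surely,
$$
\limsup k^{-1}\log\mu_k(v)=+\infty,\qquad\liminf k^{-1}\log\mu_k(v)=-\infty.
$$
Hence Theorem~\ref{t:met} is false without (A3), and ``algebraic'' cannot be
replaced by ``real'' in Corollary~\ref{c:alg}.

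\appendix
\section{Proofs}

Statements hold almost surely unless convergence in probability is specified.
A sequence is called stationary if it is a fixed measurable function of the
shifted coefficients. Constants $C$ may be random but do not depend on the
running time indices. The symbol $o(s)$ denotes a quantity bounded by
$\varepsilon s+C_\varepsilon$ for every $\varepsilon>0$, and $\|\cdot\|_J$ is
the $\ell^2$-norm over a set of times $J$. We use two standard facts.

\emph{(E1) If $\zeta_k$ is real and stationary and
$\Ex(\zeta_1-\zeta_0)^+<\infty$, then $\zeta_k=o(|k|)$.} Indeed, $\zeta_k/k$
converges by Birkhoff's theorem, and it tends to $0$ in probability. In
particular, (A2) gives $\|E_k\|+\|A_k\|\le e^{o(|k|)}$.

\emph{(E2) If $\zeta_{k,j}\le0$, $j\le k$, is stationary and subadditive with
Kingman limit $L$, and $t>L$ is real, then
$\zeta_{k,j}\le t(k-j)+o(|j|+|k|)$.} Indeed, choose $N,K$ with
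$\Ex\max(\zeta_{N,0},-K)<tN$. Summing the subadditive bounds over residues
modulo $N$ gives $N\zeta_{k,j}\le\sum_{i=j}^{k-N}\max(\zeta_{i+N,i},-K)$, and
Birkhoff's theorem applies.

\begin{proof}[Proof of Theorem~\ref{t:met}]
Let $U_{k,j}$ be the space of end values $x_k$ of solutions on $[j,k]$, and let
$B_{k,j}$ be the space of end values of those with $x_j=0$. As $j\to-\infty$,
the spaces $B_{k,j}$ increase to $B_k$ and the spaces $U_{k,j}$ decrease to a
space $U_k\supset B_k$. Let $\tau_k$ be the least $\tau\ge0$ such that both
limits are reached at $j=k-\tau$. Put $X_k=U_k\ominus B_k$. We split the state
space and the space of the $k$th residual orthogonally as
$$
B_k\oplus X_k\oplus U_k^\perp,\qquad
A_kB_{k-1}\oplus(A_kU_{k-1}\ominus A_kB_{k-1})\oplus(A_kU_{k-1})^\perp .
$$
The second and third components of $x_k$ are always denoted by $\xi_k$ and
$z_k$. The following three lemmas are proved later.

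\begin{lem}\label{l:tri}
Assume (A1). Then $k-\tau_k$ is nondecreasing, $\tau_k=o(|k|)$, and $\dim X_k$
is a non-random constant $d$. In these splittings $E_k$ and $A_k$ are block
upper triangular, $A_k^{11}$ is onto, $E_k^{22}$ and $A_k^{22}$ are invertible,
and $E_k^{33}$ is one-to-one.
\end{lem}

Put
$$
M_k=(E_k^{22})^{-1}A_k^{22},\qquad
G_k=\bigl(E_k^{22}(E_k^{22})'+A_k^{22}(A_k^{22})'\bigr)^{1/2}.
$$
For $j\le k$ let $M_{k,j}=M_k\cdots M_{j+1}$ and $M_{j,k}=M_{k,j}^{-1}$. A
solution with values in the spaces $U_k$ satisfies $\xi_k=M_k\xi_{k-1}$.

\begin{lem}\label{l:loc}
Assume (A1)--(A3). There is a stationary sequence $1\le m_k=o(|k|)$ such that,
with $J_k=[k-m_k,k+m_k]$, the following holds.

(a) Every sequence $x$ satisfies $|z_k|\le e^{m_k}\|e(x)\|_{J_k}$.

(b) For every $y\in A_kB_{k-1}$ there is a sequence $x$ supported in $J_k$,
with $x_j\in B_j$ and $\|x\|\le e^{m_k}|y|$, whose residual is $y$ at time $k$
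and zero elsewhere.
\end{lem}

\begin{lem}\label{l:spl}
Assume (A1)--(A3). Then $\Ex\log^+\|G_0^{-1}\|<\infty$. There are non-random
$\chi_1\ge\dots\ge\chi_d$ in $[-\infty,+\infty]$ and a splitting
$X_k=\bigoplus_\chi X_k^\chi$ over their distinct values, with
$M_kX_{k-1}^\chi=X_k^\chi$. The dimension of $X_k^\chi$ is the multiplicity of
$\chi$, and the projections of the splitting have norms at most $e^{o(|k|)}$.
For real $t$ and $j\le k$,
\begin{equation}\label{eq:dich}
\begin{aligned}
\|M_{k,j}|_{X_j^\chi}\|&\le e^{t(k-j)+o(|j|+|k|)}&&\text{if }t>\chi,\\
\|M_{j,k}|_{X_k^\chi}\|&\le e^{-t(k-j)+o(|j|+|k|)}&&\text{if }t<\chi.
\end{aligned}
\end{equation}
\end{lem}

(a) Let $0\ne v\in X_0^\chi$ and $\xi_k=M_{k,0}v$. By~\eqref{eq:dich},
$k^{-1}\log|\xi_k|\to\chi$ as $k\to\pm\infty$. Regarded as a sequence in
$\R^n$, $\xi$ has residuals $e_k(\xi)\in A_kB_{k-1}$. For each $k$ subtract
from $\xi$ the sequence given by Lemma~\ref{l:loc}(b) for $y=e_k(\xi)$. Since
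$m_k=o(|k|)$, the sum is locally finite. The result is a solution $x$ with
$$
|\xi_k|=\dist(x_k,B_k)\le|x_k|\le e^{o(|k|)}\max_{|j-k|\le o(|k|)}|\xi_j| .
$$
So $x$ has the same growth rate. A basis of $X_0$ adapted to the splitting
gives $x^1,\dots,x^d$.

Every solution on $\Z$ has values in the $U_k$. Hence exactly one linear
combination of the $x^i$ can be subtracted from it so as to leave a solution
with values in the $B_k$. Local solutions have values in the $B_k$. Conversely,
let a solution $x$ have values in the $B_k$. For each $k$ there is a solution
$x^{(k)}$ that equals $x$ on $[k,\infty)$ and vanishes on
$(-\infty,k-\tau_k]$. The difference $x^{(k)}-x^{(k+1)}$ is supported in
$[k-\tau_k,k]$. These differences form a locally finite family with sum $x$, so
$x$ is local.

(b) Fix $k_0\ge1$ with $\tau_{k_0}\le k_0$. Then $B_{k,0}=B_k$ and
$U_{k,0}=U_k$ for $k\ge k_0$. Let $V$ be the space of initial values of
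solutions on $[0,k_0]$. If $v\notin V$, then $\mu_k(v)=+\infty$ for $k\ge k_0$.
If $v\in V$, the possible values $x_{k_0}$ form a coset $\xi(v)+B_{k_0}$, and
$v\mapsto\xi(v)$ is a linear map of $V$ onto $X_{k_0}$.

Some linear combination $\tilde x$ of the $x^i$ passes through this coset.
Therefore $v$ starts a solution that equals $\tilde x$ from $k_0$ on, and
$$
\mu_k(v)=\dist(\tilde x_k,B_k)=|M_{k,k_0}\xi(v)|,\qquad k\ge k_0 .
$$
By Lemma~\ref{l:spl} and (a), the growth rate of both $\mu_k(v)$ and
$|\tilde x_k|$ is the largest $\chi$ for which $\xi(v)$ has a nonzero component
in $X^\chi_{k_0}$. It is $-\infty$ if $\xi(v)=0$. This proves (b).
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t:obs}]
For $Q\ge0$ and $j\le k$ let $\Phi_{k,j}(Q)[v]$ be the minimum of
$Q[x_j]+\|e(x)\|^2_{(j,k]}$ subject to $x_k=v$. We call a minimizer
\emph{optimal} for $Q$. If $x$ is optimal and $\tilde x$ is arbitrary, the
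normal equations give
\begin{equation}\label{eq:orth}
(Qx_j,\tilde x_j)+\sum_{i=j+1}^k(e_i(x),e_i(\tilde x))
=(\Phi_{k,j}(Q)x_k,\tilde x_k).
\end{equation}
The map $\Phi_{k,j}$ is monotone. For $j<k$ let $Q^\circ_{k,j}[v]$ be the same
minimum with the constraint $x_j=0$. Then $Q^\circ_{k,j}$ decreases to $Q_k^*$
as $j\to-\infty$. Also $Q_k^*\le E_k'E_k$ and $B_k\subset\ker Q_k^*$. Splitting
the sum in~\eqref{eq:star} at time $j$ gives $Q_k^*=\Phi_{k,j}(Q_j^*)$.

Let $\gamma_{k,j}\in[0,1]$ be the least number such that
$Q_j^*[x_j]\le\gamma_{k,j}^2Q^*_k[x_k]$ for all $x$ optimal for $Q_j^*$.

\begin{lem}\label{l:gam}
Assume (A1). There is $\omega>0$ with
$\gamma_{k,j}\le e^{-\omega(k-j)+o(|j|+|k|)}$. For $0<t\le1$,
$$
\Phi_{k,j}(tQ_j^*)\ge(1-\gamma_{k,j}^2/t)Q_k^*,\qquad
\Phi_{k,j}(Q_j^*/t)\le(1+\gamma_{k,j}^2/t)Q_k^* .
$$
\end{lem}

(a) We have $\ker Q_0=\ker E_0\subset B_0$. So~\eqref{eq:var} gives
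$B_{k,0}\subset\ker Q_k\subset B_k$, and $\ker Q_k=B_k$ for $k\ge k_0$, with
$k_0$ as above. Moreover, $Q_0\ge t_0Q_0^*$ for some random $t_0\in(0,1]$. Hence
\begin{equation}\label{eq:sand}
(1-\gamma_{k,0}^2/t_0)Q_k^*\le Q_k\le Q^\circ_{k,0}.
\end{equation}
The difference $Q^\circ_{k,0}-Q_k^*$ has the law of $Q^\circ_{0,-k}-Q_0^*$,
which tends to zero. Since $\gamma_{k,0}\to0$ and $Q_k^*$ is stationary, (a)
follows.

\emph{Two estimates.} From now on assume (A2) and (A3). Let $K_k$ be the norm
of the pseudoinverse of the map $x\mapsto e(x)$ for sequences on
$[k-\tau_k,k]$. Subtracting from $x$ the least preimage of its residual leaves
a solution, which ends in $U_k$. Thus $|z_k|\le K_k\|e(x)\|_{(k-\tau_k,k]}$.
The sequence
$$
\Gamma_k=1+\max\{K_j:\ j\le k<j+m_j\}
$$
is stationary and finite, because $m_j=o(|j|)$. For any sequence $x$ put
$w_j=G_j^{-1}(E_j^{22}\xi_j-A_j^{22}\xi_{j-1})$. By triangularity,
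\begin{equation}\label{eq:w}
|w_j|\le e^{o(|j|)}\bigl(|e_j(x)|+|z_j|+|z_{j-1}|\bigr).
\end{equation}
Use Lemma~\ref{l:loc}(a) when $j+m_j\le k$ and the bound with $K_j$ otherwise.
For a sequence on $(-\infty,k]$ this gives
\begin{equation}\label{eq:apr}
|z_j|+|w_j|\le\Gamma_ke^{o(|j|)}\|e(x)\|_{(-\infty,k]},\qquad j\le k .
\end{equation}

Next, let $\ell_j\in X_j$ satisfy $\ell_{j-1}=M_j'\ell_j$. The definition of
$G_j$ gives $|G_j((E^{22}_j)^{-1})'\ell_j|^2=|\ell_j|^2+|\ell_{j-1}|^2$.
Therefore
\begin{equation}\label{eq:green}
|(\ell_j,\xi_j)-(\ell_{j-1},\xi_{j-1})|\le(|\ell_j|+|\ell_{j-1}|)\,|w_j| .
\end{equation}
For a real $t$ that is not an exponent, let $X^{>t}_k$ and $X_k^{<t}$ be the
sums of the $X^\chi_k$ with $\chi>t$ and with $\chi<t$. For $j\le k$,
Lemma~\ref{l:spl} yields
\begin{equation}\label{eq:adj}
\begin{aligned}
|\ell_j|&\le e^{t(k-j)+o(|j|+|k|)}|\ell_k|&&\text{if }\ell_k\perp X_k^{>t},\\
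|\ell_k|&\le e^{-t(k-j)+o(|j|+|k|)}|\ell_j|&&\text{if }\ell_j\perp X_j^{<t}.
\end{aligned}
\end{equation}
All thresholds $t$ below are chosen different from the exponents.

(b) We first prove
\begin{equation}\label{eq:ker}
\ker Q_0^*=B_0\oplus\bigoplus_{\chi\ge0}X_0^\chi .
\end{equation}
Let $v\in X_0^\chi$ with $\chi\ge0$, and let $j<0$. There is a solution
$\tilde x$ on $[j,0]$ with values in the $U_i$ that ends at $v$.
Apply~\eqref{eq:orth} to it and to a sequence optimal for $Q_j^*$ that ends
at $v$. This gives
$$
Q_0^*[v]^{1/2}\le\gamma_{0,j}\,Q^*_j[\tilde x_j]^{1/2}
\le\gamma_{0,j}\|E_j\|\,|M_{j,0}v| .
$$
The right side tends to zero as $j\to-\infty$, by Lemma~\ref{l:gam}
and~\eqref{eq:dich}. So $v\in\ker Q_0^*$.

For the reverse inclusion take $t<0$ above all negative exponents, and let
$\ell_0\perp X_0^{>t}$. By~\eqref{eq:adj}, $\ell_j$ decays exponentially as
$j\to-\infty$. Let $x$ be finitely supported on $(-\infty,0]$.
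Summing~\eqref{eq:green} and using~\eqref{eq:apr}, we obtain
$|z_0|+|(\ell_0,\xi_0)|\le C\|e(x)\|$ with $C$ independent of $x$. Thus
$Q_0^*[x_0]=0$ implies $z_0=0$ and $\xi_0\in X_0^{>t}$. This
proves~\eqref{eq:ker}, and the same holds at every time.

For $k\ge k_0$ the kernel of $Q_k^*$ therefore has $u$ more dimensions than
that of $Q_k$. By (a) and Weyl's inequality, the $u$ smallest positive
eigenvalues of $Q_k$ tend to zero in probability. The remaining ones approach
the positive eigenvalues of the stationary matrix $Q_k^*$. It remains to find
the rates for $i\le u$.

Let $t<\chi_i$. The space $X_k^{>t}$ has dimension at least $i$. Following a
solution back to time $k_0$, we get for $v$ in this space
$$
Q_k[v]\le\|Q_{k_0}\|\,|M_{k_0,k}v|^2\le e^{-2tk+o(k)}|v|^2 .
$$
The minimax principle for eigenvalues gives $\sigma_i(k)\ge e^{tk-o(k)}$.

Now let $t>\chi_i\ge0$, so that $\dim X_k^{>t}<i$. Suppose that
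$v\perp B_k\oplus X_k^{>t}$ and $Q_k[v]\le1$, and take a minimizer $x$
in~\eqref{eq:var}. Then $|\xi_0|\le C$ and $Q_0^*[x_0]\le1/t_0$. So $x$ extends
to $(-\infty,k]$ with $\|e(x)\|\le C$. Sum~\eqref{eq:green} over $1\le j\le k$
for unit vectors $\ell_k\perp X_k^{>t}$. By~\eqref{eq:apr} and~\eqref{eq:adj}
we get $|v|\le\Gamma_ke^{tk+o(k)}$. Hence
\begin{equation}\label{eq:up}
\sigma_i(k)\le\Gamma_ke^{tk+o(k)} .
\end{equation}
Since $k^{-1}\log\Gamma_k\to0$ in probability, (b) is proved.

(c) If $\chi_i=0$, Weyl's inequality gives
$\|Q_k-Q_k^*\|\ge\sigma_i(k)^{-2}$ for $k\ge k_0$. The second assertion now
follows from (a) and (b).

Suppose that no exponent is zero. The lower bound in~\eqref{eq:sand} differs
from $Q_k^*$ by an exponentially small matrix. For an upper bound let $|v|=1$.
Starting from $x_k=v$, choose $x_{k-1},x_{k-2},\dots$ optimal for $Q^*$ one
step at a time, and put $x_j=0$ for $j>k$. For $j\le k$ we have
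$$
|e_j(x)|^2\le Q_j^*[x_j]\le\gamma_{k,j}^2\|E_k\|^2 ,
$$
and $|e_{k+1}(x)|\le\|A_{k+1}\|$. Lemma~\ref{l:loc}(a) and~\eqref{eq:w} give
$|w_j|\le e^{-\omega(k-j)+o(k)}$ for $0\le j\le k$.

At the fixed time $k_0$ the number $Q^*_{k_0}[x_{k_0}]$ is exponentially small
in $k$. By~\eqref{eq:ker}, so are $z_{k_0}$ and the component of $\xi_{k_0}$ in
$X^{<0}_{k_0}$. To treat the other component, take $t>0$ below all positive
exponents and a unit vector $\ell_{k_0}\perp X_{k_0}^{<t}$.
By~\eqref{eq:green} and~\eqref{eq:adj},
$$
|(\ell_{k_0},\xi_{k_0})|\le e^{o(k)}\sum_{j=k_0}^ke^{-tj-\omega(k-j)},
$$
which is exponentially small as well. Hence so is $\dist(x_{k_0},B_{k_0})$,
uniformly in $v$. Finally,
$$
Q_k[v]\le Q_{k_0}[x_{k_0}]+\|e(x)\|^2_{(k_0,k]}
\le C\dist(x_{k_0},B_{k_0})^2+Q_k^*[v].
$$
This proves (c).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:tri}]
With $E_k^{-1}$ denoting the preimage, we have
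$B_{k,j}=E_k^{-1}(A_kB_{k-1,j})$ and $U_{k,j}=E_k^{-1}(A_kU_{k-1,j})$. Hence
$$
B_k=E_k^{-1}(A_kB_{k-1}),\qquad U_k=E_k^{-1}(A_kU_{k-1}),\qquad
\tau_k\le\tau_{k-1}+1,
$$
and (E1) gives $\tau_k=o(|k|)$. The first two identities show that $E_k$ is
triangular and that $E_k^{22}$ and $E_k^{33}$ are one-to-one. By construction
$A_k$ is triangular, and $A_k^{11}$ and $A_k^{22}$ are onto. Consequently
$$
\dim X_k\le\dim(A_kU_{k-1}\ominus A_kB_{k-1})\le\dim X_{k-1}.
$$
By stationarity both inequalities are equalities. By ergodicity the common
value is not random.
\end{proof}

The next lemma transfers (A3) to the diagonal blocks. Let $\widetilde T_N$ be
the matrix of $(x_0,\dots,x_N)\mapsto(e_1,\dots,e_N)$ restricted to
$x_0\in B_0$. Grouping components makes it block upper triangular. By
Lemma~\ref{l:tri} its diagonal blocks $\widetilde T^{11}_N$,
$\widetilde T_N^{22}$, $\widetilde T_N^{33}$ are respectively onto, invertible
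and one-to-one.

\begin{lem}\label{l:bud}
Assume (A1). Let $D$ be one of $(\widetilde T_N^{11})'$,
$(\widetilde T_N^{22})'$, $\widetilde T_N^{33}$. Let the matrices $D_a$ consist
of disjoint sets of columns of $D$ and have mutually orthogonal ranges. Then
$\sum_a\kappa_h(D_a)\le\kappa_h(T_N)+nh$.
\end{lem}

\begin{proof}
Let $\nu(T,s)$ count the singular values of $T$ in $(0,s]$. Then
$\kappa_h(T)=\int_0^h\nu(T,e^{-t})\,dt$, and by the Eckart--Young theorem
$$
\nu(T,s)=\rank T-\min\{\rank(T-\Delta):\ \|\Delta\|\le s\}.
$$
Since $\widetilde T_N$ is $T_N$ with at most $n$ columns added,
$\nu(\widetilde T_N,s)\le\nu(T_N,s)+n$.

The rank of a block upper triangular matrix is at most the sum of three
numbers: the rank of its $i$th diagonal block, the number of rows above that
block, and the number of columns to its right. For $\widetilde T_N$ this is an
equality for each $i$. Perturbing only the $i$th diagonal block therefore shows
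that $\nu(\widetilde T_N^{ii},s)\le\nu(\widetilde T_N,s)$.

Finally, $D$ is one-to-one, so $\nu(D,s)$ is the largest dimension of a
subspace on which $|Dv|\le s|v|$. The orthogonal sum of such subspaces for the
$D_a$ is such a subspace for $D$. Thus $\sum_a\nu(D_a,s)\le\nu(T_N,s)+n$, and
it remains to integrate.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:loc}]
Let $T^{ii}$ be the block bidiagonal operator on sequences over $\Z$ with
coefficients $E_k^{ii}$ and $-A_k^{ii}$. Let $D$ be $T^{33}$ or $(T^{11})'$.
In both cases $v_0$ is a linear function of finitely many entries of $Dv$.

Indeed, suppose that $T^{33}v$ vanishes on $(-\tau_0,0]$. As $E_k^{22}$ is
invertible and $A_k^{11}$ is onto, $v$ is the third component of a solution on
$[-\tau_0,0]$. Hence $v_0=0$. In the other case, a finitely supported solution
on $(-\infty,-1]$, extended by zero, has the single residual $-A_0x_{-1}$. So
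every $y\in A_0B_{-1}$, placed at time $0$, equals $T^{11}x$ for a finitely
supported $x$, and $(y,v_0)=(x,Dv)$.

Choose a non-random $K$ so that, with positive probability,
$|v_0|\le K\|Dv\|_{[-K,K]}$ for all $v$. Call a time \emph{marked} if the
corresponding shift of this event occurs. By the ergodic theorem there are
marked times in both directions, and consecutive ones $a<a'$ satisfy
$a'-a=o(|a|)$. Let $D_a$ consist of the columns of $D$ with times strictly
between $a$ and $a'$. These matrices are one-to-one. Their ranges are mutually
orthogonal because $D$ is bidiagonal.

Put $\vartheta_a=\log^+\|D_a^+\|$ for marked $a$, and $\vartheta_a=0$ if $a$ is
unmarked or $D_a$ is empty. At most one of the intervals starting in $[0,N]$
leaves $[0,N]$. So Lemma~\ref{l:bud} gives
$$
\sum_{a=0}^N\min(h,\vartheta_a)\le\kappa_h(T_N)+(n+1)h .
$$
Take expectations, divide by $N$, use (A3), and let $h\to\infty$. We obtain
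$\Ex\vartheta_0\le c$, so $\vartheta_a=o(|a|)$.

The values $v_a$ and $v_{a'}$ are controlled by the definition of marked times.
The values between them are then recovered by applying $D_a^+$. For
$a\le k<a'$ this gives
$$
|v_k|\le e^{o(|a|)}\|Dv\|_{[a-K,a'+K]},
$$
where the factor depends only on $K$, $\vartheta_a$ and the coefficients next
to $a$ and $a'$. Hence $|v_k|\le e^{m_k}\|Dv\|_{J_k}$ with a stationary
$m_k=o(|k|)$, which we choose common to both operators.

For $D=T^{33}$ this proves (a). For $D=(T^{11})'$ it shows that the functional
$v\mapsto(y,v_k)$ equals $(x,Dv)$ for some $x$ supported in $J_k$ with
$\|x\|\le e^{m_k}|y|$. This is (b).
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:spl}]
We may assume $d\ge1$. We identify $X_k$ with $\R^d$ by stationary orthonormal
bases.

\emph{Step 1: a lower bound for volumes.} Let $Z_l$ be the matrix of
$$
(\xi_0,\dots,\xi_l)\mapsto(E_k^{22}\xi_k-A_k^{22}\xi_{k-1})_{k=1}^l .
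$$
The matrix $(\widetilde T_N^{22})'$ contains $\lfloor N/(l+1)\rfloor$ shifted
copies of $Z_l'$ with disjoint rows and columns. By Lemma~\ref{l:bud} and (A3),
$\Ex\kappa_\infty(Z_l)\le c(l+1)$. The singular values of $Z_1$ are those of
$G_1$, which proves the first assertion. We also get
\begin{equation}\label{eq:vol}
\Ex\log\det(Z_lZ_l')^{1/2}\ge-c(l+1).
\end{equation}

\emph{Step 2: normalized exterior powers.} Put
$$
\varrho_k=\det(\Id+M_kM_k')^{-1/2},\qquad
\Lambda^p_{k,j}=\varrho_k\cdots\varrho_{j+1}\,{\textstyle\bigwedge^p}M_{k,j},
\qquad0\le p\le d .
$$
Each $\Lambda^p$ is a cocycle of norm at most one. By Kingman's theorem,
$k^{-1}\log\|\Lambda^p_{k,0}\|$ has a non-random limit $L_p\in[-\infty,0]$. We
claim that some $L_p$ is finite.

Since $|\det E_k^{22}|=\varrho_k\det G_k$, factoring out the last $l$ block
columns of $Z_l$ gives
$$
\det(Z_lZ_l')^{1/2}=\prod_{k=1}^l(\varrho_k\det G_k)\,
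\det\Bigl(\sum_{k=0}^lM_{k,0}'M_{k,0}\Bigr)^{1/2}.
$$
By the Cauchy--Binet formula the last determinant is a sum of at most
$(dl+d)^d$ terms $|M_{k_1,0}'v_1\wedge\dots\wedge M_{k_d,0}'v_d|^2$, with unit
vectors $v_i$ and $0\le k_1\le\dots\le k_d\le l$. Taking out the common factors
one after another, we get
$$
\varrho_1\cdots\varrho_l\,|M_{k_1,0}'v_1\wedge\dots\wedge M_{k_d,0}'v_d|
\le\|\Lambda^d_{k_1,0}\|\,\|\Lambda^{d-1}_{k_2,k_1}\|\cdots\|\Lambda^0_{l,k_d}\| .
$$
Let $l=(d+1)s$. One of the $d+1$ intervals $[is,(i+1)s]$ has none of the points
$k_1,\dots,k_d$ in its interior. So the right side is at most $e^{Y_s}$, where
$$
Y_s=\max_{0\le i,p\le d}\log\|\Lambda^p_{(i+1)s,is}\|\le0 .
$$
If all $L_p=-\infty$, then $Y_s/s\to-\infty$ in probability, and hence
$\Ex Y_s/s\to-\infty$. As $\Ex\log^+\det G_0<\infty$ by (A2), this
contradicts~\eqref{eq:vol}.

\emph{Step 3: the exponents.} The number $\log\|\Lambda^p_{k,0}\|$ is concave
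in $p$, and its increments are the logarithms of the singular values
$s_p(M_{k,0})$. So the finite $L_p$ occupy a nonempty interval
$p_0\le p\le p_1$, and $k^{-1}\log s_i(M_{k,0})\to\chi_i$, where
$$
\chi_i=\begin{cases}+\infty,&i\le p_0,\\ L_i-L_{i-1},&p_0<i\le p_1,\\
-\infty,&i>p_1.\end{cases}
$$

\emph{Step 4: splitting at a gap.} Let $0<p<d$ and $\chi_p>\chi_{p+1}$. Then
$L_p$ is finite and is a simple top exponent of $\Lambda^p$. We use the
semi-invertible Oseledets theorem~\cite[Theorem~4.1]{flq}. It says that a
matrix cocycle with integrable $\log^+$-norm over an invertible ergodic base
has a measurable invariant splitting, whose nonzero vectors grow at the
respective Lyapunov exponents and whose dimensions are their multiplicities.

Let the unit vector $\varphi_k$ span the top space of $\Lambda^p$, and let
$\psi_k$ be a unit normal to the sum of the other spaces. Then
$$
\Lambda^p_{k,k-1}\varphi_{k-1}=a_k\varphi_k,\qquad
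(\Lambda^p_{k,k-1})'\psi_k=b_k\psi_{k-1},
$$
with $0<|a_k|,|b_k|\le1$ and $\Ex\log|a_0|=L_p$. It follows that
$a_k(\psi_k,\varphi_k)=b_k(\psi_{k-1},\varphi_{k-1})$. The increments of
$\log|(\psi_k,\varphi_k)|$ are thus at most $-\log|a_k|$, and (E1) gives
$\log|(\psi_k,\varphi_k)|=o(|k|)$.

The matrix $\Lambda^p_{k,0}/\|\Lambda^p_{k,0}\|$ differs from
$\pm\varphi_k\psi_0'$ by a term tending to zero, and its top singular vectors
are decomposable $p$-vectors. Hence $\psi_0$ is decomposable. The distance from
$\varphi_k$ to the decomposable vectors tends to zero, so by stationarity it is
zero.

Let $X_k^{p,+}$ be the subspace represented by $\varphi_k$, and let $X_k^{p,-}$
be the orthogonal complement of the subspace represented by $\psi_k$. These
spaces are complementary and invariant under $M$. The associated projections
have norm at most $|(\psi_k,\varphi_k)|^{-1}=e^{o(|k|)}$. For $j\le k$ and
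$v\in X_j$,
\begin{align*}
\dist(M_{k,j}v,X_k^{p,+})=|\varphi_k\wedge M_{k,j}v|
&\le\frac{\|\Lambda^{p+1}_{k,j}\|}{|a_k\cdots a_{j+1}|}\,|v|,\\
\|M_{j,k}|_{X_k^{p,+}}\|&\le\frac{\|\Lambda^{p-1}_{k,j}\|}{|a_k\cdots a_{j+1}|}.
\end{align*}
The second line uses $\|P^{-1}\|=\|\bigwedge^{p-1}P\|/|\det P|$ for a
$p\times p$ matrix $P$. Now apply (E2), Birkhoff's theorem and the bound for
the projections. We obtain the first inequality of~\eqref{eq:dich} on
$X^{p,-}$ for $t>\chi_{p+1}$, and the second on $X^{p,+}$ for $t<\chi_p$.

Put $X^{0,-}=X^{d,+}=X$. The first inequality for $p=0$ follows in the same way
if $L_0$ is finite, and is vacuous otherwise. The same is true of the second
inequality for $p=d$.

\emph{Step 5: the full splitting.} Let $p<p'$ be two gaps and choose
$\chi_{p'+1}<t<t'<\chi_p$. Move a vector of $X_0^{p,+}$ back $k$ steps, project
it to $X^{p',-}_{-k}$, and move it forward again. This shows that its component
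in $X_0^{p',-}$ is at most $e^{(t-t')k+o(k)}$, hence zero. So
$X^{p,+}\subset X^{p',+}$, and symmetrically $X^{p',-}\subset X^{p,-}$. The
required spaces are $X^{p',+}\cap X^{p,-}$ for consecutive members $p<p'$ of
the set formed by $0$, $d$ and the gaps.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{l:gam}]
Starting from $x_0=v$, choose $x_{-1},x_{-2},\dots$ optimal for $Q^*$ one step
at a time. Then
$$
Q_0^*[v]=\|e(x)\|^2_{(-\infty,0]}+\lim_{N\to\infty}Q^*_{-N}[x_{-N}].
$$
Replace the part of $x$ before time $-N$ by a finitely supported sequence whose
cost up to time $-N$ is at most $Q_0^*[v]+1$. The residuals of the resulting
sequences are bounded in $\ell^2$ and converge to $e(x)$ coordinatewise, hence
weakly. By Mazur's lemma some convex combinations of them converge in norm.
These combinations are residuals of sequences admissible in~\eqref{eq:star}. So
$Q_0^*[v]\le\|e(x)\|^2$, and the limit above is zero.

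By~\eqref{eq:orth}, $Q^*_{-N}[x_{-N}]$ does not depend on the choice of the
optimal sequence. It is a quadratic form in $v$ that vanishes on $\ker Q_0^*$.
Therefore $\gamma_{0,-N}\to0$. Restrictions of optimal sequences are optimal,
so $\log\gamma_{k,j}\le0$ is subadditive. Its Kingman limit
$\inf_NN^{-1}\Ex\log\gamma_{0,-N}$ is negative, and (E2) gives the first
assertion.

Let $x$ be optimal for $Q_j^*$ with $x_k=v$. Using it as a competitor proves
the bound for $\Phi_{k,j}(Q_j^*/t)$. If $\tilde x_k=v$, then~\eqref{eq:orth}
gives
\begin{align*}
tQ_j^*[\tilde x_j]+\|e(\tilde x)\|^2_{(j,k]}
&\ge Q_k^*[v]+Q_j^*[\tilde x_j-x_j]-(1-t)Q_j^*[\tilde x_j]\\
&\ge Q_k^*[v]-t^{-1}Q_j^*[x_j].
\end{align*}
This proves the bound for $\Phi_{k,j}(tQ_j^*)$.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{p:det}]
In this proof the constants are not random. Let $\delta_N$ be the product of
the nonzero singular values of $T_N$. By Hadamard's inequality and (A2),
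$$
\Ex\sum_i\log^+s_i(T_N)\le\tfrac12\Ex\log\det(\Id+T_NT_N')\le CN .
$$
Hence $\Ex\kappa_\infty(T_N)\le CN-\Ex\log\delta_N$, and it suffices to show
$\Ex\log\delta_N\ge-CN$. Note that $\delta_N\ge|\Delta|$ for every minor
$\Delta$ of order $\rank T_N$. Multiplying all coefficients by a fixed integer
changes $\log\delta_N$ by $O(N)$, so we may clear denominators.

(i) A nonzero minor $\Delta$ is an integer of a fixed number field. Its
conjugates are at most $e^{CN}$ in modulus, by Hadamard's inequality. Their
product is a nonzero rational integer, so $|\Delta|\ge e^{-CN}$ with a larger
$C$.

(ii), (iii) In case (ii) let $\theta$ be uniformly distributed in a unit cube,
independently of $(\iota_k)$. Condition on $(\iota_k)$, and take a minor
$\Delta$ of largest order among those that are nonzero polynomials in the
parameters. Almost surely its order is $\rank T_N$. It has integer
coefficients, and the sum of its degrees in the separate variables is $O(N)$.

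A real random variable $\zeta$ with bounded density satisfies
$\Ex\log|\zeta-a|\ge-C$ uniformly in $a\in\mathbb C$. Factor $\Delta$ in one
variable, pass to its leading coefficient, and repeat until a nonzero integer
remains. This gives $\Ex\log|\Delta|\ge-CN$ and proves (iii). In case (ii),
Fatou's lemma in $\theta$ shows that $\liminf N^{-1}\Ex\kappa_\infty(T_N)$ is
finite for almost every fixed $\theta$.

(iv) The $k$th block column of $T_N$ has the entry $E_k$ in a block row where
all later block columns vanish. Orthogonalizing from the last column backwards
gives $\delta_N\ge\prod_{k=1}^N\det(E_k'E_k)^{1/2}
\ge\prod_{k=1}^N\|E_k^+\|^{-n}$.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:bdd}]
The first assertion is contained in Theorem~\ref{t:obs}(b). If $E_k$ is almost
surely one-to-one, then $B_k=0$ and there are no infinite axes. Otherwise
$Q_k\le E_k'E_k$ is singular with probability bounded away from zero. This
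proves the second assertion.

Let $u=0$. Then $\ker Q_{k_0}=\ker Q^*_{k_0}$, so
$tQ_j^*\le Q_j\le Q_j^*/t$ for $j=k_0$ and some random $t\in(0,1]$. By the
definition of $\Phi$ these inequalities persist for all $j\ge k_0$. Let
$\tilde x$ be a minimizer in~\eqref{eq:var}. For $k_0\le j\le k$,
Lemma~\ref{l:gam} gives
\begin{equation}\label{eq:tail}
Q_j[\tilde x_j]\le2\bigl(Q_k[v]-\Phi_{k,j}(Q_j/2)[v]\bigr)
\le6t^{-2}\gamma_{k,j}^2Q_k[v].
\end{equation}
Take $v=x_k-\hat x_k$, where $x$ is the true trajectory, and put
$\eta_j=(S_{j-1}^{1/2}f_{j-1},-R_j^{1/2}g_j)$. The normal equations of the
least-squares problem and~\eqref{eq:orth} yield
$$
Q_k[v]=(Sq,F_0\tilde x_0)-(R_0g_0,H_0\tilde x_0)
+\sum_{j=1}^k(\eta_j,e_j(\tilde x)).
$$
The terms up to time $k_0$ are together at most
$C\,Q_{k_0}[\tilde x_{k_0}]^{1/2}$, and
$|e_j(\tilde x)|^2\le Q_j[\tilde x_j]$. Since the $\eta_j$ are bounded,
\eqref{eq:tail} gives
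$$
(tQ_k^*[v])^{1/2}\le Q_k[v]^{1/2}\le C\sum_{j\le k}\gamma_{k,j}.
$$
The last sum is finite and stationary. So is $Q_k^*$, and its kernel is $B_k$.
Hence $\dist(v,B_k)$ is bounded in probability.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c:alg}]
The square roots of the weights have algebraic entries, so
Proposition~\ref{p:det}(i) applies. Its proof works for every submatrix of $l$
consecutive equations, and shows that the pseudoinverse of such a submatrix has
norm at most $e^{Cl}$. Thus $K_j\le e^{C\tau_j}$ and $\log\Gamma_k=o(k)$.
By~\eqref{eq:up} and the lower bound preceding it, the rates converge almost
surely.

The same bound gives $\mu_k(v)\le e^{Ck}|v|$ for $v\in V$, so
$\chi_1<\infty$. It also shows that each $v\in X_k$ is the end of a solution on
$[0,k]$ of norm at most $e^{Ck}|v|$. Hence $\|M_{k_0,k}\|\le e^{Ck}$, and
$\chi_d>-\infty$.
\end{proof}

\end{document}
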